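# Solving planted $k$-XOR at the algorithmic threshold with Glauber dynamics and time averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In planted $k$-XOR, one observes $m$ noisy parities of a hidden assignment $x^\star\in\{\pm1\}^n$. Efficient recovery is known when $m$ has order $n^{k/2}$ and is believed impossible below that order. Liu et al. (2024) asked whether Glauber dynamics can reach such thresholds, and Das and Schramm (2026a) conjectured that, with averaging and annealing, it does so for $k$-XOR. We prove this conjecture for every $k\ge3$ and every constant noise rate below $1/2$, with no logarithmic loss. We also show that the pair correlations of the same chain suffice at *every* constant multiple of the threshold: $m\asymp\kappa n^{k/2}$ constraints require $n^{O(1+\kappa^{-2/(k-2)})}$ steps, which is the form of the sum-of-squares tradeoff. We build on the observation of Wei, Damian and Lee (2026) that the time average of a noise-dominated chain can locate a signal that its iterates do not approach. Their signal is linear in the inverse temperature, and for $k$-XOR that term vanishes. We show that longer averaging exposes higher-order terms, each of which forms a sparse block model on the variables. The result extends to planted constraint satisfaction problems through their parity projections.

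## 1 Introduction

Local Markov chains are a standard tool for inference, and it is natural to ask whether they can match algorithms designed for a particular problem. Planted $k$-XOR is a basic test case. Each constraint reports the product of $k$ random coordinates of a hidden vector $x^\star$, flipped with some constant probability. General planted constraint satisfaction problems (CSPs) reduce to it.

Although $O(n\log n)$ constraints determine $x^\star$ up to sign, known efficient algorithms need many more. Feldman, Perkins and Vempala (2015b) give a spectral algorithm using $O(n^{k/2}\log n)$ constraints. The exponent $k/2$ is supported by statistical query lower bounds (Feldman, Perkins and Vempala, 2015a) and sum-of-squares lower bounds (Kothari et al., 2017). With time $n^{O(\ell)}$, the sum-of-squares and Kikuchi hierarchies work at roughly $n^{k/2}/\ell^{k/2-1}$ constraints (Raghavendra, Rao and Schramm, 2017; Wein, El Alaoui and Moore, 2019; Basu et al., 2025; Schmidhuber and Hastings, 2026).

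Liu et al. (2024, Problem 1.22) asked whether Glauber dynamics, possibly annealed, achieves computationally optimal recovery in problems such as planted CSPs. The obstacle is that a random state has overlap of order $n^{-1/2}$ with $x^\star$, where the pull of the signal is very weak. In the dense analogue, tensor PCA, local chains are conjectured to stay near this equator well above the algorithmic threshold (Ben Arous, Gheissari and Jagannath, 2020).

Wei, Damian and Lee (2026) showed that a chain need not leave the equator to be useful. In tensor PCA and single-index models, the time-averaged first or second moment of high-temperature Langevin dynamics recovers the signal. Das and Schramm (2026a,b) reach the tensor PCA threshold by using such an average to initialize a low-temperature chain. They conjecture that this scheme, possibly with a different ergodic statistic, attains the threshold for planted $k$-XOR (2026a, Section 1.3). They also ask whether it can trade running time for a smaller constant in the threshold.

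These analyses rest on the first-order response of the chain to its Hamiltonian, which is a partial trace of the data. A parity constraint involves distinct variables, so this partial trace is zero. We use higher-order responses instead.

**Theorem 1 (Main theorem, informal).** *Fix $k\ge3$, a noise rate below $1/2$, and any $\alpha>0$. Given $\alpha n^{k/2}$ constraints, the time-averaged pair correlations of high-temperature Glauber dynamics yield a warm start from which low-temperature Glauber dynamics reaches $x^\star$ exactly, up to sign for even $k$. The total time is polynomial.*

For large $\alpha$ the warm start is a top eigenvector, as in the works above. For small $\alpha$ we round the correlations with an $n\times n$ semidefinite program.

## 2 Setup and Main Contributions

### 2.1 Notation

We write $\gamma=k/2-1\ge1/2$ and $x_S=\prod_{u\in S}x_u$. The parameters $k,\rho,\kappa,j$ below are fixed as $n\to\infty$, and asymptotic notation may depend on them. "With high probability" (w.h.p.) means with probability $1-o(1)$.

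For a family $F$ of $k$-subsets of $[n]$, the *degree* of a variable is the number of members containing it. The *boundary* $\partial F$ is the set of variables of odd degree. The family is *connected* if it cannot be split into two nonempty parts with no common variable.

For a matrix $M$, $\|M\|$ is the operator norm and
$$\|M\|_\square=\max_{x,y\in[-1,1]^n}x^\top My.$$
The latter is at most $\sum_{u,v}|M_{uv}|$, and it does not increase when rows or columns are set to zero.

### 2.2 Setting

#### 2.2.1 Planted $k$-XOR

Fix $k\ge3$, $\rho\in(0,1]$ and $\kappa>0$, and put $p=\kappa n^{-k/2}$. Independently for each $k$-set $c\subset[n]$, we observe
$$Y_c=\begin{cases}x^\star_c&\text{with probability }p(1+\rho)/2,\\ -x^\star_c&\text{with probability }p(1-\rho)/2,\\ 0&\text{otherwise.}\end{cases}$$
We write $Y_F=\prod_{c\in F}Y_c$, and call $F$ *present* if $Y_F\neq0$. W.h.p. there are $(1+o(1))\kappa n^{k/2}/k!$ present constraints. A denser instance can be brought to this form by discarding constraints at random.

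The Hamiltonian, Gibbs measure and local fields are
$$H(x)=\sum_cY_cx_c,\qquad \mu_\beta(x)\propto e^{\beta H(x)},\qquad h_u(x)=\sum_{c\ni u}Y_cx_{c\setminus u}.$$
A step of *Glauber dynamics* picks $u$ uniformly and sets $x_u=1$ with probability $(1+\tanh\beta h_u(x))/2$, and $x_u=-1$ otherwise.

#### 2.2.2 Planted CSPs

We follow Feldman, Perkins and Vempala (2015a). Fix a distribution $\pi$ on $\{\pm1\}^r$. Each of $m$ independent constraints consists of a uniform tuple $(u_1,\dots,u_r)$ of distinct variables and the signs $b_a=\zeta_ax^\star_{u_a}$, where $\zeta\sim\pi$. The *complexity* of $\pi$ is the least size of a nonempty set $S$ with $\mathbb E_\pi\zeta_S\ne0$.

### 2.3 The Recovery Algorithm

> **Algorithm 1.** The inputs are an integer $j\ge2$ and a degree cap $D$. Set $t=n^{-\gamma}/\log n$ and $T=\lceil n^2t^{-2j}\log^2n\rceil$.
>
> 1. From any state $X_0$, run Glauber dynamics at $\beta_0=\operatorname{artanh}t$. Compute $\hat M=\frac1T\sum_{s<T}X_sX_s^\top$.
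> 2. Let $A_{uv}=\operatorname{sign}(\hat M_{uv})$ if $u\neq v$ and $|\hat M_{uv}|\ge t^j/2$, and let $A_{uv}=0$ otherwise. Obtain $A^\circ$ by zeroing each row and column of $A$ with more than $D$ nonzero entries.
> 3. **If $j=2$**, let $z$ be a top unit eigenvector of $A^\circ$. **If $j>2$**, maximize $\langle A^\circ,W\rangle$ to additive error $n$ over $W\succeq0$ with unit diagonal, and let $z$ be a top unit eigenvector of $W$.
> 4. Start from whichever of $\pm\operatorname{sign}(z)$ has larger $H$. Run Glauber dynamics at $\beta=1$ for $\lceil6n\log n\rceil$ steps and return the last state.

Ties may be broken arbitrarily. The temperature in Step 1 does not depend on $j$. Raising $j$ means running the same chain for longer and keeping smaller correlations.

### 2.4 Main Contributions

- We prove the $k$-XOR conjecture of Das and Schramm, with $O(n^{k/2})$ constraints and exact recovery. We know of no earlier guarantee for Glauber dynamics at this density.
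- We answer the $k$-XOR version of their tradeoff question. Spectral hierarchies obtain this tradeoff from matrices of dimension $n^{\Theta(\ell)}$. We obtain it from the $n\times n$ correlation matrix of one trajectory.
- We show that averaging remains effective when the linear response vanishes. The restriction to pair correlations matters here: moments of order $k$ would reveal the whole instance, whereas Step 3 sees only $O(n)$ signed pairs.

## 3 Main Results

We say that the algorithm *succeeds* if it returns $x^\star$ for odd $k$, or one of $\pm x^\star$ for even $k$.

**Theorem 2 (The algorithmic threshold).** *There is $\kappa_0=\kappa_0(k,\rho)$ such that, for every $\kappa\ge\kappa_0$, Algorithm 1 with $j=2$ and $D=2\kappa^2/(k-1)!$ succeeds w.h.p. It uses $n^{2k-2+o(1)}$ Glauber steps.*

Two constraints that differ only in the variables $u$ and $v$ multiply to a noisy observation of $x_u^\star x_v^\star$. They also create a correlation of size $t^2$ between these two spins. Each variable has about $\kappa^2/(k-1)!$ such partners, which is enough when $\kappa$ is large.

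When $\kappa$ is small, most variables have no such partner. However, any $j$ constraints with boundary $\{u,v\}$ create a correlation of size $t^j$. The reliability of its sign decays as $\rho^j$, while the number of partners grows as $(\Theta(\kappa j^\gamma))^j$. The growth wins once $\kappa j^\gamma$ is a large constant.

**Theorem 3 (Every constant multiple of the threshold).** *There is $C=C(k,\rho)$ with the following property. For every $\kappa>0$ there are constants $j\le2+C\kappa^{-2/(k-2)}$ and $D$, depending only on $k,\rho,\kappa$, for which Algorithm 1 succeeds w.h.p. It uses $n^{2+(k-2)j+o(1)}$ Glauber steps.*

The standard projection onto parities (Feldman, Perkins and Vempala, 2015b) extends this to CSPs.

**Corollary 1.** *Let $\pi$ have complexity $k\ge3$, and fix $\alpha>0$. Given $m\ge\alpha n^{k/2}$ constraints, Algorithm 1, run on a parity projection of the instance, succeeds w.h.p. in polynomial time.*

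*Proof.* Choose $S$ of size $k$ with $\rho:=|\mathbb E_\pi\zeta_S|>0$. Replace each constraint by the set $c=\{u_a:a\in S\}$ with label $\operatorname{sign}(\mathbb E_\pi\zeta_S)\,b_S$. This label equals $x^\star_c$ with probability $(1+\rho)/2$.

Put $\kappa=k!\,\alpha/2$. Use a Poisson number of constraints with mean $-\binom nk\log(1-p)$, which is at most $m$ w.h.p., and keep only the first constraint on each set. The result has the law in Section 2.2.1, so Theorem 3 applies. ∎

## 4 Overview of Proof Ideas

The algorithm commutes with flipping coordinates, so we assume from now on that $x^\star=\mathbf 1$. Then $\mathbb EY_c=p\rho$ and $\mathbb EY_c^2=p$. All statements in this section are proved in the appendix.

### 4.1 Ergodic Concentration

Let $M=\mathbb E_{\mu_{\beta_0}}[xx^\top]$. Following Wei, Damian and Lee, we solve a Poisson equation to write the error of a time average as a boundary term plus a martingale. Contraction of the chain takes the place of the curvature of the sphere.

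**Lemma 1.** *W.h.p., $\max_{u,v}|\hat M_{uv}-M_{uv}|\le t^j/8$.*

### 4.2 Analyzing the Higher-Order Response

Since $e^{\beta_0Y_cx_c}$ is proportional to $1+tY_cx_c$, we have the classical high-temperature expansion
$$M_{uv}=\frac{N_{\{u,v\}}}{N_\emptyset}\quad(u\neq v),\qquad N_S=\sum_{F:\,\partial F=S}t^{|F|}Y_F.\tag{1}$$

**Definition 1.** A *diagram from $u$ to $v$* is a connected family in which $u\neq v$ have degree one and all other variables have degree zero or two. Diagrams are oriented, so each such family is counted once in each direction. Let
$$d_i=\lim_{n\to\infty}n\,p^i\cdot\#\{\text{diagrams from }u\text{ to }v\text{ with }i\text{ constraints}\}.$$

The limit exists because such a diagram has exactly $ki/2-1$ variables of degree two. We have $d_1=0$ and $d_2=\kappa^2/(k-1)!$. Summing over the diagrams from $u$ to $v$ with at most $j$ constraints, put
$$B_{uv}=\sum_FY_F,\qquad \bar B_{uv}=\sum_F|Y_F|,\qquad \lambda=\sum_{i=1}^j\rho^id_i,\qquad d=\sum_{i=1}^jd_i.$$
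Both matrices have zero diagonal.

**Lemma 2.** *W.h.p., all but $o(n)$ variables $u$ satisfy $A_{uv}=B_{uv}$ and $|A_{uv}|=\bar B_{uv}$ for every $v$. If $j=2$, then w.h.p. also $|A_{uv}|\le\bar B_{uv}$ for all $u,v$.*

The main estimate says that $B$ behaves like a sparse block model with a strong signal.

**Proposition 1.** *For each $\eta\in(0,1)$ there is $\kappa_0=\kappa_0(k,\rho,\eta)$ with the following property. Given $\kappa>0$, let $\ell$ be the least positive even integer with $\kappa\ell^\gamma\ge\kappa_0$. Then there is $j\in\{2,\dots,\ell\}$, independent of $n$, such that $\lambda\ge1/\eta$ and w.h.p.*
$$\Big\|B-\frac\lambda n\mathbf 1\mathbf 1^\top\Big\|_\square\le\eta\lambda n,\qquad \Big\|\bar B-\frac dn\mathbf 1\mathbf 1^\top\Big\|_\square\le\eta dn.$$

The difficulty is that diagrams overlap. A short diagram can sit inside many long ones, so the entries of $B$ are dependent. We choose in each diagram a *pivot*, a constraint that few other diagrams share, and use the randomness of the pivots. Diagrams without a pivot are chains of short pieces, and they are rare.

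Averaging out the pivots leaves fluctuations from the two ends of each diagram. We control these by choosing a $j$ at which $d_j$ dominates all earlier terms.

### 4.3 Recovery of $x^\star$

Let $\varepsilon=1/(8k)$.

**Lemma 3.** *There is $\eta=\eta(k,\rho)$ such that, with $j$ from Proposition 1 and $D=2d$, w.h.p. one of $\pm\operatorname{sign}(z)$ has at most $\varepsilon n/2$ negative coordinates.*

**Lemma 4.** *W.h.p. the instance has the following property. For every $z$ satisfying the conclusion of Lemma 3, Step 4 succeeds with probability $1-o(1)$, uniformly in $z$.*

*Proof of Theorems 2 and 3.* Take $\eta$ from Lemma 3, and take $\kappa_0,\ell,j$ from Proposition 1. Lemmas 3 and 4 give success. We have $j\le\ell\le2+(\kappa_0/\kappa)^{1/\gamma}$ and $T=n^{2+2\gamma j+o(1)}$. If $\kappa\ge\kappa_0$, then $j=\ell=2$. ∎

Several ingredients have precedents. Diagrams of size two underlie the algorithms of Feldman, Perkins and Vempala (2015b) and Florescu and Perkins (2016). Families with empty boundary are the even covers of Feige, Kim and Ofek (2006). The superexponential number of regular graphs drives the tradeoffs for tensor PCA in Kunisky, Moore and Wein (2024) and Li (2025). The semidefinite rounding follows Guédon and Vershynin (2016). Trimming large degrees and separating heavy from light coordinates are standard for sparse graphs (Feige and Ofek, 2005).

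## 5 Discussion

### 5.1 What the Iterates See

The chain in Step 1 spends its time at the equator. By (1) and (3) below, $\sum_{u\ne v}|M_{uv}|=o(1)$ w.h.p. Since $n^2t^2=o(n)$, Lemma 1 gives
$$\frac1T\sum_{s<T}\langle X_s,x^\star\rangle^2=(1+o(1))\,n,$$
the same value as for uniformly random states.

Unlike in odd-order tensor PCA, the first moment is too small to measure. By (2) and (3), for every fixed $a$, w.h.p. all but $o(n)$ variables satisfy $|\mathbb E_{\mu_{\beta_0}}x_u|\le n^{-a}$.

### 5.2 Extensions

Our algorithm uses averaging, so it does not decide whether annealing alone suffices, which is the literal form of the question of Liu et al. Corollary 1 runs the chain on a parity Hamiltonian, and we have not analyzed the Hamiltonian that counts satisfied CSP constraints. Finally, $\kappa$ is fixed throughout. We do not know how far pair correlations follow the sum-of-squares tradeoff when $\kappa\to0$.

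## A Preliminaries

Besides the inequalities of Azuma and Bernstein, we use four standard facts (O'Donnell, 2014; Boucheron, Lugosi and Massart, 2013; Guédon and Vershynin, 2016).

- **Hypercontractivity.** A polynomial $f$ of degree $k$ in uniform signs satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.
- **Efron–Stein.** If $f^{(c)}$ is obtained from $f$ by resampling the independent input $c$, then $\operatorname{Var}f\le\frac12\sum_c\mathbb E(f-f^{(c)})^2$.
- **Symmetrization.** For independent $Y_c$ and fixed $n\times n$ matrices $G_c$, symmetrization and the subgaussian maximal inequality over $4^n$ pairs of sign vectors give
$$\mathbb E\Big\|\sum_c(Y_c-\mathbb EY_c)G_c\Big\|_\square\le4\sqrt n\,\Big(\sum_c\mathbb EY_c^2\,\|G_c\|_\square^2\Big)^{1/2}.$$
- **Grothendieck.** If $W\succeq0$ has unit diagonal, then $|\langle G,W\rangle|\le2\|G\|_\square$.

Put $C_0=e\,2^{k/2}$, $w_0=1$, and $w_i=(C_0\kappa\min(i,n)^\gamma)^i$.

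**Lemma 5 (Families with a given boundary).** *For all $i\geq0$ and $S\subseteq[n]$,*
$$p^i\,\#\{F:|F|=i,\ \partial F=S\}\le\binom n{|S|}^{-1/2}w_i.\tag2$$

*Proof.* The case $i=0$ is immediate. Let $\xi$ be uniform on $\{\pm1\}^n$, let $e_s=\sum_{|S'|=s}\xi_{S'}$, and put $s=|S|$. The number of ordered $i$-tuples of $k$-sets with symmetric difference $S$ is
$$\mathbb E[\xi_Se_k^i]=\binom ns^{-1}\mathbb E[e_se_k^i]\le\binom ns^{-1/2}\|e_k\|_{2i}^i.$$
Hypercontractivity and $|e_k|\le n^k$ give $p\|e_k\|_{2i}\le\kappa(2\min(i,n))^{k/2}$. Now divide by $i!\ge(i/e)^i$. ∎

We record two consequences. First, define the tail
$$N_S^{>a}=\sum_{\partial F=S,\ |F|>a}t^{|F|}|Y_F|.$$
For each fixed integer $a\ge0$,
$$\mathbb EN_S^{>a}\le\binom n{|S|}^{-1/2}\sum_{i>a}t^iw_i=\binom n{|S|}^{-1/2}O(t^{a+1}).\tag3$$
Indeed, the terms with $a+2\le i\le\log^2n$ sum to at most $t^{a+2}\operatorname{polylog}n$, and each later term is at most $2^{-i}$.

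Second, fix $i$, and let $I$ be a family with $|I|\le i$ and $|\partial I|=b\ge1$. For large $n$,
$$\sum_{\text{diagrams }F\supseteq I,\ |F|=i}p^{\,i-|I|}\ \le\ \begin{cases}O(n^{1-b/2})&\text{for every }b,\\ 13\,w_{i-|I|}&\text{if }b=2.\end{cases}\tag4$$
To see this, apply (2) to $F\setminus I$, whose boundary is $\partial I\,\triangle\,\{u,v\}$, and sum over the ends $(u,v)$. If exactly $a$ ends lie outside $\partial I$, there are $O(n^a)$ choices and the boundary has size $b-2+2a$. For $b=2$, the cases $a=0,1,2$ contribute asymptotically $2$, $4\sqrt2$ and $2\sqrt6$ times $w_{i-|I|}$.

**Lemma 6 (Many diagrams).** *There is $c_0=c_0(k)>0$ such that $d_\ell\ge(c_0C_0\kappa\ell^\gamma)^\ell$ for every positive even $\ell$.*

*Proof.* Write $\ell=2h$. Take a path on the nodes $1,\dots,\ell$, with a pendant edge labelled $u$ at node $1$ and one labelled $v$ at node $\ell$. Add $k-2$ perfect matchings, of distinct colours, between the odd and the even nodes. Label the $kh-1$ inner edges with distinct variables other than $u,v$.

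The sets of labels at the nodes are distinct, and they form a diagram from $u$ to $v$. A given diagram arises at most $k^\ell((k-2)!)^h$ times, since it suffices to specify the path and the colours at each odd node. Hence
$$d_\ell\ge\frac{\kappa^\ell(h!)^{k-2}}{k^\ell((k-2)!)^h}.$$
Finally, $(h!)^{k-2}\ge(\ell/2e)^{\gamma\ell}$. ∎

## B Ergodic Concentration

*Proof of Lemma 1.* Let $\nu=p\binom{n-1}{k-1}\asymp n^\gamma$. W.h.p. every variable lies in at most $2\nu$ present constraints.

Take two states that differ only at $w$, and update the same site in both. Updating $w$ merges them. Under the optimal coupling, updating $u\ne w$ creates a disagreement with probability at most $\beta_0$ times the number of present constraints containing both $u$ and $w$. These probabilities sum to at most $2k\beta_0\nu=o(1)$. The transition operator $P$ therefore contracts Hamming–Lipschitz constants by a factor $1-1/(2n)$.

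Let $f(x)=x_ux_v-M_{uv}$. Then $\phi=\sum_{s\ge0}P^sf$ is $4n$-Lipschitz and satisfies $\phi-P\phi=f$. Thus
$$\sum_{s<T}f(X_s)=\phi(X_0)-\phi(X_T)+\sum_{s<T}\big(\phi(X_{s+1})-P\phi(X_s)\big).$$
The boundary term is at most $4n^2=o(Tt^j)$ in absolute value. The last sum is a martingale with increments bounded by $8n$. By Azuma's inequality, its absolute value exceeds $Tt^j/16$ with probability $e^{-\Omega(\log^2n)}$. A union bound over $u,v$ completes the proof. ∎

## C The Sign Matrix

*Proof of Lemma 2.* By (3), w.h.p. $N_\emptyset^{>0}=o(1)$, and so $N_\emptyset=1+o(1)$. Call $u$ *regular* if both of the following hold.

(a) Every present connected family of at most $2j$ constraints that covers $u$, and has at most one variable of degree one other than $u$, is a diagram starting at $u$.

(b) $\sum_{v\neq u}N_{\{u,v\}}^{>j}\le t^j/8$.

Consider a family as in (a), with $i$ constraints and $V$ variables. Summing degrees gives $ki\ge2V-2$, with equality only for a diagram starting at $u$. Otherwise $V-1\le(ki-1)/2$, and the expected number of such present families is $O(n^{V-1}p^i)=O(n^{-1/2})$. By (3) and Markov's inequality, (b) fails with probability $O(t)$. So w.h.p. all but $o(n)$ variables are regular.

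Let $u$ be regular and $v\ne u$. There is at most one present diagram from $u$ to $v$ of size at most $j$. Indeed, the union of two is a diagram from $u$ to $v$ by (a). Every variable of either one already has its full degree within that one, so connectivity forces the union to equal each of them.

Now let $F$ be present, with $|F|\le j$ and $\partial F=\{u,v\}$. By (a), the component of $u$ in $F$ is this unique diagram $F_0$, and the rest of $F$ has empty boundary. Hence, if $F_0$ exists,
$$\big|N_{\{u,v\}}-t^{|F_0|}Y_{F_0}\big|\le t^{|F_0|}N_\emptyset^{>0}+t^j/8,$$
and otherwise $|N_{\{u,v\}}|\le t^j/8$. By (1) and Lemma 1, $A_{uv}=Y_{F_0}$ in the first case and $A_{uv}=0$ in the second. This proves the first claim.

Let $j=2$. A family of size at most two with boundary $\{u,v\}$ is a diagram, so it suffices to show that $\sum_{u\neq v}N^{>2}_{\{u,v\}}=o(t^2)$ w.h.p. For $k\ge4$, this sum has mean $O(nt^3)=o(t^2)$ by (3). For $k=3$, parity forces $|F|$ to be even, and the mean is $O(nt^4)=o(t^2)$. ∎

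## D Concentration of the Diagram Matrix

### D.1 Choice of Parameters

Put $R=(40/(\eta\rho))^2$ and $Q=C_0\kappa\ell^\gamma$, so that $Q\ge C_0\kappa_0$ and $w_i\le Q^i$ for $i\le\ell$. Choose first $\delta\in(0,1)$ and then $\kappa_0$ so that
$$\frac{4R\delta^\gamma}{c_0}\le\frac\eta{100},\qquad \frac{4RQ^{-\delta/2}}{c_0}\le\frac\eta{100},\qquad\delta^\gamma Q\ge1.\tag5$$
Let $j$ maximize $d_iR^{-i}$ over $1\le i\le\ell$. Since $d_1=0$, we have $j\ge2$. By Lemma 6 and $\rho\ge1/R$,
$$d_i\le R^{\,i-j}d_j\quad(i\le j),\qquad \lambda\ge\rho^jd_j\ge R^{-\ell}d_\ell\ge(c_0Q/R)^\ell\ge1/\eta.\tag6$$

### D.2 Pieces and Pivots

View a diagram $F$ from $u$ to $v$ as a connected multigraph. Its nodes are the constraints and two terminals. A variable of degree two is an edge between its two constraints, and each end is an edge from its constraint to its terminal. For $I\subseteq F$, the boundary $\partial I$ is the set of edges leaving $I$. In particular, $\partial I\neq\emptyset$ when $I\ne\emptyset$.

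A *separator* is an edge that lies on every path between the terminals. Cutting the separators splits $F$ into a sequence of *pieces*, each a diagram from one separator to the next.

Call $F$ *long* if some piece has more than $\delta\ell$ constraints, and *short* otherwise. The *pivot* $c(F)$ of a long diagram is the constraint through which paths from $u$ enter the first such piece.

**Lemma 7.** *If $c(F)\in I\subseteq F$, then $|\partial I|\ge2$. If equality holds, then $I$ is a union of consecutive pieces and $|I|>\delta\ell$.*

*Proof.* Every path between the terminals visits the pivot, so it uses at least two edges of $\partial I$. If there are only two, both are separators. Cutting them leaves three components, and $I$ is a union of these components. The outer two contain terminals, so $I$ is the middle one. It contains the piece of the pivot. ∎

### D.3 Proof of Proposition 1

Fix $i\le j$. For a diagram $F$ from $u$ to $v$, let $E_F$ be the matrix with a single one in position $(u,v)$. The diagrams of size $i$ contribute $B_1+B_2+B_3$ to $B$, where
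$$B_1=\sum_{F\text{ short}}Y_FE_F,\qquad B_2=\sum_{F\text{ long}}(Y_{c(F)}-p\rho)\,Y_{F\setminus c(F)}E_F,\qquad B_3=p\rho\sum_{F\text{ long}}Y_{F\setminus c(F)}E_F.$$
Note that $\mathbb EB_2=0$.

**Short diagrams.** Give a family of size $s$ the weight $p^s$. By (2), the diagrams of size $s\le\delta\ell$ starting at a given variable have total weight at most $2w_s\le2(\delta^\gamma Q)^s$. A short diagram is specified by its starting variable, one of at most $2^i$ sequences of piece sizes, and its successive pieces. Therefore
$$\mathbb E\|B_1-\mathbb EB_1\|_\square\le2\sum_{F\text{ short}}p^i\le2n(4\delta^\gamma Q)^\ell.\tag7$$

**Fluctuations of the pivots.** Colour each $k$-set red or blue by a fair coin. Let $B_2'$ keep the terms of $B_2$ whose pivot is red and whose other constraints are blue. Then $B_2$ is $2^i$ times the average of $B_2'$ over colourings.

We can write $B_2'=\sum_{c\text{ red}}(Y_c-p\rho)G_c$, where $G_c$ depends only on the blue observations and
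$$\|G_c\|_\square\le\sum_{F:\,c(F)=c}|Y_{F\setminus c}|.$$
Apply symmetrization conditionally on the colouring and the blue observations, and then Jensen's inequality. This gives
$$\mathbb E\|B_2\|_\square\le2^i\cdot4\sqrt n\,\Big(\sum_{F,F':\ c(F)=c(F')}p^{|F\cup F'|}\Big)^{1/2}.$$

By (2), $\sum_Fp^i\le2nQ^i$. Given $F$, there are at most $2^i$ choices of $I=F\cap F'$, and each contains the pivot. By Lemma 7 and (4), the sum of $p^{i-|I|}$ over $F'$ is $o(1)$ when $|\partial I|\ge3$, and is at most $13Q^{i-\delta\ell}$ otherwise. Hence
$$\mathbb E\|B_2\|_\square\le21\,n\,(4Q^{1-\delta/2})^\ell+o(n).\tag8$$

**Fluctuations of the ends.** We bound the variance of the entry $(B_3)_{uv}$. The terms of two long diagrams $F,F'$ from $u$ to $v$ are independent unless
$$K=(F\setminus c(F))\cap(F'\setminus c(F'))$$
is nonempty. If $|K|=s\ge1$, their covariance is at most the mean of their product, which is $p^i\cdot\rho^{2(i-s)}p^{i-s}$.

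Fix $F$ and $K$. The set $I=F\setminus K$ contains the pivot, and $\partial(F'\setminus K)=\partial I$. By Lemma 7 there are two cases.

- If $|\partial I|\ge3$, then $\sum_{F'}p^{i-s}=O(n^{-3/2})$ by (2).
- If $|\partial I|=2$, then $K$ consists of an initial and a final run of pieces of $F$, one of which may be empty. For given $F$ and $s$ there are at most $s+1$ such sets $K$. The two runs share no variable, and they meet $F'\setminus K$ only at the ends of $I$. Since $F'$ is connected, $F'\setminus K$ is a diagram between these ends. Thus $\sum_{F'}p^{i-s}\le(d_{i-s}+o(1))/n$.

The diagrams $F$ have total weight at most $(d_i+o(1))/n$. Using (6), together with $\sum_{s\ge1}(s+1)y^s\le4y$ for $0\le y\le1/4$, we obtain
$$n^2\operatorname{Var}(B_3)_{uv}\le d_i\sum_{s=1}^{i-1}(s+1)\rho^{2(i-s)}d_{i-s}+o(1)\le\frac{4\lambda^2}{R\rho^2}(R\rho)^{2(i-j)}+o(1).$$
Summing the standard deviations of the entries gives
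$$\mathbb E\|B_3-\mathbb EB_3\|_\square\le\frac{\eta\lambda n}{20}(R\rho)^{i-j}+o(n).\tag9$$

**Combining the bounds.** Sum (7), (8) and (9) over $i\le j$. By (5) and (6),
$$\frac{\mathbb E\|B-\mathbb EB\|_\square}{\lambda n}\le23\,\ell\Big(\frac\eta{100}\Big)^\ell+\frac\eta{10}+o(1)\le\frac\eta2.$$

Resampling $Y_c$ as $Y_c'$ changes $\|B-\mathbb EB\|_\square$ by at most $|Y_c-Y'_c|\sum_{F\ni c}|Y_{F\setminus c}|$, where $F$ ranges over diagrams of size at most $j$. Efron–Stein, followed by (4) with $b\geq1$, gives
$$\operatorname{Var}\|B-\mathbb EB\|_\square\le j\sum_{F\cap F'\ne\emptyset}p^{|F\cup F'|}=O(n^{3/2}).$$
The off-diagonal entries of $\mathbb EB$ equal $(\lambda+o(1))/n$, so Chebyshev's inequality proves the bound for $B$.

The variables $|Y_c|$ follow the model with $\rho=1$. Every inequality above remains valid when $\rho$ is replaced by $1$ and $\lambda$ by $d$, with $R,\delta,j$ unchanged. This proves the bound for $\bar B$. ∎

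## E Recovery

### E.1 Proof of Lemma 3

Let $U$ be the set of rows of $\bar B$ with sum above $2d$. Testing Proposition 1 against $\mathbf 1_U$ and $\mathbf 1$ gives $|U|\le\eta n$.

Let $V_0$ consist of the variables outside $U$ that satisfy the first conclusion of Lemma 2. These are not trimmed, so $A^\circ=B$ on $V_0\times V_0$. Every other nonzero entry of $A^\circ$ lies in one of the $o(n)$ exceptional rows or columns, each of which has at most $2d$ nonzero entries. Hence $\Delta=A^\circ-\frac\lambda n\mathbf 1\mathbf 1^\top$ satisfies
$$\|\Delta\|_\square\le\eta\lambda n+2\lambda(n-|V_0|)+o(n)\le4\eta\lambda n.\tag{10}$$

It suffices to prove that $\langle z,\mathbf 1\rangle^2\ge(1-\varepsilon/2)n$. Indeed, orient $z$ so that $\langle z,\mathbf 1\rangle\geq0$. If $s$ coordinates are nonpositive, then $\langle z,\mathbf 1\rangle^2\le n-s$.

**The case $j>2$.** The matrix $\mathbf 1\mathbf 1^\top$ is feasible, and $n\le\eta\lambda n$. So (10) and Grothendieck's inequality give $\mathbf 1^\top W\mathbf 1\ge(1-16\eta)n^2$. Since $\operatorname{tr}W=n$, the eigenvalues other than the largest sum to at most $16\eta n$. Thus $\langle z,\mathbf 1\rangle^2\ge(1-32\eta)n$, and it is enough to take $\eta\le\varepsilon/64$.

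**The case $j=2$.** Here $\lambda=\rho^2d$. Fix an integer $L\ge336/(\varepsilon\rho^2)$ and put $\sigma=L^{-2}$. Since $d\ge1/\eta$, we may assume that $d$ is large in terms of $L$.

We first show that w.h.p. every set of $s\le\sigma n$ variables spans at most $50\sigma ds$ edges in the support of $A$. By Lemma 2, each edge comes from a *wedge*, meaning two present constraints that share $k-1$ variables.

The expected number of wedges with both ends in a given $s$-set is at most $ds^2/n$. Put $q=\lceil9\sigma ds\rceil$ and $y=s/(3\sigma n)\le1/3$. The probability that some $s$-set spans $q$ wedges with no constraint in common is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{eds^2}{nq}\Big)^q\le\Big(\frac e{3\sigma}\,y^{9\sigma d-1}\Big)^s\le y^s.$$
These bounds sum to $o(1)$ over $s$.

The expected number of constraints lying in four or more wedges is $O(n^{k/2}(np)^4)=O(n^{1-3\gamma})=o(1)$. So w.h.p. each wedge shares a constraint with at most four others. A maximal disjoint collection then contains at least a fifth of the wedges spanned by a set, which proves the claim.

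Next we bound $\|\Delta\|$. The absolute row sums of $\Delta$ are at most $3d$, so $\|\Delta\|\le 3d$. Let $f$ be a unit vector. There is $a\in\{1,\dots,L^2\}$ for which the coordinates with $L^a<\sqrt n|f_u|\le L^{a+1}$ have norm at most $1/L$. Removing them changes $f^\top\Delta f$ by at most $6d/L$.

Split the rest into a light part $f_1$ and a heavy part $f_2$. Then $\|f_1\|_\infty\le L^a/\sqrt n$ and $\|f_2\|_1\le\sqrt n/L^{a+1}$, so
$$|f_1^\top\Delta f_1|\le4\eta\lambda L^{2L^2},\qquad 2|f_1^\top\Delta f_2|\le\frac{6d}L,\qquad\frac\lambda n\langle f_2,\mathbf 1\rangle^2\le\frac dL.$$
The support of $f_2$ has at most $\sigma n$ variables. By repeatedly removing a variable of least degree, we can orient the edges of $A^\circ$ within it so that all out-degrees are at most $100\sigma d$. In-degrees are at most $2d$. Cauchy–Schwarz gives
$$|f_2^\top A^\circ f_2|\le2\sqrt{100\sigma d\cdot2d}\le\frac{29d}L.$$

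Altogether, $\|\Delta\|\le42d/L+4\eta\lambda L^{2L^2}\le\varepsilon\lambda/4$ for small $\eta$. Comparing $z$ with $\mathbf 1/\sqrt n$ in the quadratic form of $A^\circ$ gives $\langle z,\mathbf 1\rangle^2\ge(1-\varepsilon/2)n$. ∎

### E.2 Proof of Lemma 4

Let $x$ have $s\le\varepsilon n$ negative coordinates. At most $1/8$ of the $k$-sets meet these coordinates, and the same holds for the $(k-1)$-sets avoiding a given $u$. Therefore
$$\mathbb EH(x)\ge\tfrac34\rho p\binom nk,\qquad \mathbb Eh_u(x)\ge\tfrac34\rho\nu.$$

By Bernstein's inequality, $H(x)\le0$ has probability $e^{-\Omega(n^{k/2})}$. A union bound shows that w.h.p. $H(x)>0$ for all such $x$. For odd $k$, Step 4 therefore selects the correct sign. For even $k$, the dynamics commutes with a global flip. In both cases we may assume that the initial state has $s\le\varepsilon n/2$.

Call $u$ *weak at $x$* if $h_u(x)<\rho\nu/2$. Fix $x$ and a set of $q=\lfloor s/3\rfloor+1$ variables. The sum of their fields is a sum of independent terms bounded by $k$, with total variance at most $kq\nu$. By Bernstein's inequality, they are all weak with probability $e^{-\Omega(q\nu)}$. For each $s$ there are at most $n^{4q}$ choices of $x$ and the set, and $\nu\gg\log n$. So w.h.p. every such $x$ has at most $s/3$ weak variables.

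An update at a variable that is not weak sets it to $+1$, except with probability at most $e^{-\rho\nu}$. At a total cost of $o(1)$, couple the chain with one in which these exceptions never occur, and stop it if $s$ exceeds $\varepsilon n$. In each step, $s$ increases with probability at most $s/(3n)$ and decreases with probability at least $2s/(3n)$.

Thus $2^s$ is a supermartingale, and the chain is stopped with probability at most $2^{-\varepsilon n/2}$. Moreover, $\mathbb E[s\,\mathbb 1\{\text{not stopped}\}]$ contracts by a factor $1-1/(3n)$ per step. After $\lceil6n\log n\rceil$ steps it is at most $1/n$, so the final state is $\mathbf 1$ with probability $1-o(1)$. ∎
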